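# What a Clustering Prior Is Worth in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for reinforcement learning share data among states through a prior, and the right prior is rarely known. We determine the worst-case cost of not knowing it within a single task, for exchangeable priors and a fixed number of relative outcomes. Suppose the best agent that knows the prior reaches some expected reward in $m$ episodes. We give one prior-free algorithm that comes within $\varepsilon$ of that reward in $\tilde O(m/p)$ episodes when all nonzero outcome probabilities are at least $p$, and in $\tilde O(m^2)$ episodes in general. The hidden factors are polynomial in the horizon, $1/\varepsilon$, the number of exchangeable groups and logarithms. They do not otherwise depend on the numbers of states and actions. Both rates are optimal up to logarithms, already with 16 outcomes and logarithmic horizon. The algorithm is not computationally efficient. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has its guarantee, even when given the prior.

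## 1 Introduction

An agent with little experience in a large environment has to use what it sees in some states to predict what will happen in others. Bayesian clustering does this through a prior under which many state-action pairs have the same dynamics [Asmuth *et al.*, 2009]. Mandel *et al.* [2016] made the approach fast with Thompson Clustering for Reinforcement Learning (TCRL), and observed gains even in a domain with no similar states. They sought good performance from limited data without tuning. Their regret bound, however, is the usual tabular one, which is vacuous until the amount of data exceeds the number of states.

With limited data the optimal policy may be out of reach. The natural target is then the best possible *learner*: one that knows the true prior and explores Bayes-optimally. That learner knows how many clusters there are, how common each is, and how to recognize a valuable one from a few observations. Can an agent that knows none of this keep up, with no earlier tasks to learn from?

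We answer this question for exchangeable priors. These include the Chinese restaurant process, finite mixtures, and independent draws from any common distribution. They also include a random arrangement of any fixed list of dynamics, in which case the competitor knows everything about the environment except which pair has which dynamics. For a fixed number of outcomes, we prove three results.

- **One learner competes with every prior.** Count-Pooled Reinforcement Learning (CPRL) matches $m$ episodes of Bayes-optimal learning, up to $\varepsilon$, with $\tilde O(m\min\{1/p,m\})$ episodes. Here $p$ is the smallest nonzero outcome probability. This holds for every transition structure, however large (Theorem 4.1).
- **The factor $\min\{1/p,m\}$ is necessary** up to logarithms, with 16 outcomes and logarithmic horizon (Theorem 5.1). Rare outcomes contribute almost nothing to the value of a policy, but they can make a prior worth a quadratic saving in data.
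- **Efficient computation is impossible in general**, assuming the randomized Exponential Time Hypothesis (Theorem 5.2).

## 2 Setting and Background

We use the relative outcome model [Leffler *et al.*, 2007; Mandel *et al.*, 2016]. A *layout* consists of finite sets of states, actions and $N\ge2$ outcomes, a start state, and known functions giving the reward and next state for each triple $(s,a,o)$. Episodes have $\tau$ steps. Rewards are nonnegative and sum to at most 1 in any episode. Each of the $n=|\mathcal S||\mathcal A|$ pairs $i=(s,a)$ has an unknown outcome distribution $\theta_i$. The vector $\theta$ is drawn once from a prior $P$.

**Priors** The layout divides the pairs into $J$ known groups of equal size. A prior is *exchangeable* if it is invariant under permutations within each group. Taking $J=1$ lets all pairs share data, and taking $J=|\mathcal A|$ treats actions separately. A prior has *floor* $p$ if almost surely every $\theta_i(o)$ is zero or at least $p$. Some restriction like exchangeability is needed, since an arbitrary prior could simply name the one rewarding action among $n$.

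**Benchmark** A learner plays a fixed number of episodes, and its *score* is the reward in the last one. Let $\mathrm{OPT}_m(P)$ be the supremum of the expected score over learners that know $P$ and play at most $m$ episodes. This also bounds the expected average reward of any learner over $m$ episodes.

An outcome $o$ at pair $i$ is *$p$-rare* if $\theta_i(o)<p$. Define $\mathrm{OPT}^p_m(P)$ in the same way, but with the score set to zero if a $p$-rare outcome occurs in any episode. It is nondecreasing in $m$ and nonincreasing in $p$. It equals $\mathrm{OPT}_m(P)$ if $P$ has floor $p$, and a union bound always gives

$$\mathrm{OPT}^p_m(P)\ge \mathrm{OPT}_m(P)-m\tau Np. \tag{1}$$

**PSRL** Posterior sampling [Osband *et al.*, 2013] does not meet this benchmark, even with the right prior. Take $n$ actions with Bernoulli rewards and independent uniform means. The best action is among the first $T$ tried with probability at most $T/n$. By probability matching, posterior sampling repeats an action in episode $T$ with probability at most $T/n$, so its expected score is at most $1/2+T/n$. Yet $\mathrm{OPT}_m\to1$ as $m\to\infty$, uniformly over $n\ge m$.

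**Tools** Besides standard concentration inequalities, the upper bound uses two results.

- **(A)** For an urn of $M$ balls with at most $Q$ colors, $k$ draws with and without replacement differ in total variation by at most $2Qk/M$ [Diaconis and Freedman, 1980].
- **(B)** Tabular episodic MDPs admit regret $O\big(\sqrt{n\tau^3T\log^5(n\tau T/\delta)}\big)$ over $T$ episodes, with probability $1-\delta$ [Zhang *et al.*, 2024, Theorem 1].

Result (B) assumes that rewards are independent of next states. We can arrange this by appending to the state a random bit whose mean is the last reward, and paying that bit one step later. Returning the policy of a random episode then gives an $\varepsilon$-optimal policy, in expectation, after $n\tau^3\varepsilon^{-2}\,\mathrm{polylog}(n\tau/\varepsilon)$ episodes.

## 3 Related Work

**Clustering dynamics** Known clusters reduce sample complexity and regret [Leffler *et al.*, 2007; Asadi *et al.*, 2019]. For unknown clusters, Asadi *et al.* prove recovery under a separation condition once every pair is well sampled. The guarantees of BOSS [Asmuth *et al.*, 2009] and TCRL grow with the number of states. So do the minimax bounds for posterior sampling under general priors [Goo and Hong, 2026].

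**Competing with Bayes-optimal behavior** Bayes-optimal learning is planning in a belief MDP [Duff, 2002]. Kolter and Ng [2009] approach it for a known Dirichlet prior, except on a number of steps that grows with $n$. Sellke and Valiant [2026] show that Thompson sampling is 2-competitive in mistakes for independent arms with known priors.

**Unknown priors** Priors can be learned from many independent tasks [Kveton *et al.*, 2021; Simchowitz *et al.*, 2021; Rimon *et al.*, 2022]. We have only one task. The closest single-task results concern bandits with very many arms and an unknown distribution of means [Carpentier and Valko, 2015; Katz-Samuels and Jamieson, 2020]. There, any arm can be sampled at will. In an MDP, reaching a new pair or returning to an old one may itself require knowing the prior. We know of no earlier guarantee of this kind for general MDPs.

**Borrowed ideas** Competing with an oracle that knows the parameters up to permutation, and pooling units with equal counts, go back to Robbins [1951; 1956]. Valiant and Valiant [2016] use such an oracle in distribution estimation. We also use the escape reward of R-max [Brafman and Tennenholtz, 2002] and robust dynamic programming [Iyengar, 2005; Nilim and El Ghaoui, 2005].

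## 4 CPRL

CPRL learns a model of the learning process. It estimates what a pair will show next, given the outcome counts it has shown so far, and plans a whole run of learning in that model.

The main obstacle is that a pair may be visited $m$ times, and there are too many count vectors of that size. We therefore replace the counts by a coarse summary after logarithmically many episodes with a visit. The resulting error is far too large to add up over $m$ episodes. Instead we give an adversary control of everything the summary leaves open, and show that it can do little more than waste episodes.

### 4.1 Preliminaries: Summaries and contexts

For now fix $m$, $p\in(0,1]$ and $\varepsilon\in(0,1/2)$. With large absolute constants $c_0,c_1$, set

$$\gamma=\frac{\varepsilon}{3\tau},\qquad \ell=\Big\lceil c_0N\ln\frac{2m\tau NJ}{\varepsilon p}\Big\rceil,\qquad b=4\ell,\qquad B=\Big\lceil\frac{c_1\ell}{p\gamma^2}\Big\rceil,$$

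$$Q=\Big\lceil 2J\big[(b\tau+1)(3+\gamma^{-1}\ln(2/p))\big]^N\Big\rceil,\qquad \beta=2Q\ell,\qquad \eta=\frac{\varepsilon^2}{2\beta},$$

$$R=\Big\lceil\frac{2Q\ell}{\eta\varepsilon}\Big\rceil,\qquad k=2m\tau R.$$

Since $\ln k=O\big(N\ln\ell+N\ln(2m\tau NJ/(\varepsilon p))\big)$, a large enough $c_0$ ensures

$$(k+1)e^{-\ell}\le\varepsilon. \tag{2}$$

**Summaries** Let $\hat\theta$ be the empirical distribution of $B$ draws from $\theta_i$. Its *summary* $u_i$ has $u_i(o)=0$ if $\hat\theta(o)<p/2$. Otherwise $u_i(o)$ is the largest integer power of $e^{-\gamma}$ that is at most $e^{-\gamma}\hat\theta(o)$. Thus $\sum_o u_i(o)\le1$. The summary is *accurate* if

$$u_i(o)\le\theta_i(o)\ \text{ for all }o,\qquad u_i(o)\ge e^{-3\gamma}\theta_i(o)\ \text{ whenever }\theta_i(o)\ge p. \tag{3}$$

By Chernoff bounds, with probability at least $1-e^{-\ell}$, every probability of at least $p/4$ is estimated within a factor $e^{\pm\gamma}$ and every smaller one is estimated below $p/2$. The summary is then accurate.

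**The record** CPRL plays *main episodes* and *replays*. In a main episode it may *stop* at any point, meaning that it finishes with a default action and ignores the remaining data. Steps before the stop are *recorded*. Replays serve only to compute summaries.

A pair becomes *settled* at the end of the $b$th main episode with a recorded visit to it. Its summary is then added to the record. Pairs that settle together are processed in a fixed order.

**Symbols** A *symbol* is either a recorded outcome at an unsettled pair or a summary. Its *context* consists of which of these two kinds it is, the group of the pair, and the counts of outcomes recorded at that pair so far. The context does not identify the pair. There are at most $Q$ contexts, each with at most $Q$ possible symbols. A *kernel* $\kappa$ assigns a distribution over symbols to each context.

### 4.2 The algorithm

CPRL runs $R$ rounds of $2m$ main episodes, so it records at most $k$ steps. In particular, each context occurs at most $k$ times. At the start of a round, let $n_x$ be the number of symbols seen in context $x$. Let $\hat\kappa(\cdot\mid x)$ be their empirical distribution, chosen arbitrarily if $n_x=0$. These quantities stay frozen during the round.

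For a kernel $\kappa$, the *planning game* extends the current record by $2m$ main episodes as follows.

- The agent chooses actions and stops.
- Symbols are drawn from $\kappa$.
- At a settled pair $i$, an adversary who sees the record and the action chooses any outcome distribution $q\ge u_i$. The agent sees only the outcome.
- Each request for a symbol in context $x$ adds $1/(n_x+1)$ to a running total. If the total exceeds $\eta$, the round *escapes*, and the game ends with payoff 1 before that symbol is drawn.
- If there is no escape, the payoff is the recorded reward of the last episode.

Backward induction gives the value $W(\kappa)$ and optimal deterministic strategies for both sides. At a settled pair with continuation values $v_o$, the backup is

$$\sum_o u_i(o)v_o+\Big(1-\sum_o u_i(o)\Big)\min_o v_o .$$

**Algorithm 1** CPRL$(m,p,\varepsilon)$

```
if n < 2 J^2 Q k / eps then return the policy given by (B)
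for r = 1 to R do
    Compute the empirical kernel and solve its planning game
    for each of 2m main episodes do
        Play the policy prescribed by the optimal strategy
            (on an escape, record the requested symbol, then
             stop at every opportunity until the round ends)
        Replay the same policy B times
        for each pair that has just become settled do
            Record the summary of its first B replay outcomes
                (if there are fewer, return any policy)
return the last policy of a uniformly random round
```

A policy here may depend on the history within its episode. It is determined by the record at the start of that episode, so it can be replayed.

The full learner takes only a budget $T$ and $\varepsilon$. It splits half of its budget equally among $p=1,\frac12,\dots,2^{-\lceil\log_2T\rceil}$. For each $p$ it runs CPRL$(m,p,\varepsilon/12)$ from scratch, with the largest $m$ that fits, if there is one. It uses the other half to evaluate the returned policies equally often, and plays the empirically best one in episode $T$.

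**Theorem 4.1.** *There is an absolute constant $c$ such that the following holds for every layout and every exchangeable prior $P$. If $m\ge1$ and $p\in(0,1]$ satisfy*

$$T\ \ge\ \frac mp\cdot J^c\Big(\frac{\tau N\ln(2mJ/p)}{\varepsilon}\Big)^{cN}, \tag{4}$$

*then the full learner has expected score at least $\mathrm{OPT}^p_m(P)-\varepsilon$.*

For fixed $N$, let $\tilde O$ hide factors polynomial in $\tau$, $J$, $1/\varepsilon$ and the logarithm of its argument.

**Corollary 4.2.** *The same learner has expected score at least $\mathrm{OPT}_m(P)-2\varepsilon$ with a budget of*

1. *$\tilde O(m/p)$, for every exchangeable prior with floor $p$;*
2. *$\tilde O(m^2)$, for every exchangeable prior;*
3. *$\tilde O(Km)$, for every prior that draws an exchangeable partition and gives its clusters independent uniform outcome distributions. Here $K$ is the expected number of clusters met by $\min\{m\tau,n/J\}$ fixed pairs from each group.*

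*Proof.* Part 1 is immediate. Part 2 follows from (1) with $p=\varepsilon/(m\tau N)$.

For part 3, exchangeability implies that the parameters of each group, listed in order of first visit, have the same joint law as in a fixed order. A uniform outcome distribution has a coordinate below $p$ with probability at most $N^2p$. Hence $\mathrm{OPT}^p_m\ge\mathrm{OPT}_m-KN^2p$, and we take $p=\varepsilon/(KN^2)$. □

For a Chinese restaurant process with concentration $\alpha$ in each group, $K\le J(1+\alpha\ln(em\tau))$. The guarantee also transfers to average reward: repeating the selected policy until episode $\lceil T/\varepsilon\rceil$ loses at most another $\varepsilon$.

### 4.3 Proof of Theorem 4.1

We first show that Algorithm 1 returns a policy of expected value at least $\mathrm{OPT}^p_m(P)-11\varepsilon$. If its first line applies, this follows from (B). So assume $n\ge2J^2Qk/\varepsilon$.

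Define the *clean model* as follows. There are no replays. When pair $i$ settles, it receives an independent summary drawn given $\theta_i$, conditioned on being accurate.

**Lemma 4.3.** *The laws of the record in the actual run and in the clean model differ by at most $2\varepsilon$ in total variation.*

*Proof.* Condition on $\theta$, and follow a pair $i$ after the first main episode with a recorded visit to it. In a later main episode, let $X$ indicate a recorded visit to $i$. Let $Y$ count the replays of that episode which visit $i$ before stopping. Given the past, $X$ and $Y$ are independent, with laws $\mathrm{Bernoulli}(a)$ and $\mathrm{Binomial}(B,a)$ for some $a$. Therefore

$$\mathbb E\big[(3/2)^Xe^{-Y/B}\mid\text{past}\big]\le\exp\big(a/2-aB(1-e^{-1/B})\big)\le1 .$$

The product of these factors is a nonnegative supermartingale. So the probability that $\sum X$ reaches $b-1$ while $\sum Y<B$ is at most $e(2/3)^{b-1}\le e^{-\ell}$. There are at most $k$ first visits. By (2), some pair is short of replay outcomes with probability at most $\varepsilon$.

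Now draw an infinite sequence of replay outcomes for every pair in advance. Unless a shortage occurs, the run agrees with one in which each summary is simply handed over when due. In that run, given $\theta$, a summary is independent of the earlier record. At most $k$ summaries are used, so conditioning each on accuracy changes the law by at most $ke^{-\ell}\le\varepsilon$. □

An *experiment* is any randomized procedure that records at most $k$ steps. It may see the record and also the exact $\theta_i$ of every settled pair.

**Lemma 4.4.** *There is an ideal model, with a random kernel $\kappa^\ast$ drawn at the outset, that has the following properties.*

1. *Given $\kappa^\ast$ and everything an experiment has seen, each symbol is drawn from $\kappa^\ast$ at its context.*
2. *Summaries are accurate, and outcomes at a settled pair $i$ are fresh draws from $\theta_i$.*
3. *For every experiment, the laws of its observations in the clean and ideal models differ by at most $\varepsilon$ in total variation.*

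*Proof.* In the clean model, draw for every pair in advance its summary and a string of $b\tau$ outcomes. The string supplies its recorded outcomes until it settles. The *type* of the pair is its summary together with the outcome counts of the whole string. There are at most $Q$ types. Given $\theta_i$ and the type, the string is in uniformly random order.

Condition on the multiset of values $(\theta_i,\text{type}_i)$ in each group. By exchangeability, the clean model can now be generated on demand. When a pair is first recorded, draw its type without replacement from its group and order its string at random. When it settles, draw $\theta_i$ without replacement from the values attached to that type in its group.

The ideal model is the same, except that types are drawn with replacement. If the values attached to a type run out, it reuses any one of them. Property 2 is immediate. Applying (A) to each of the $J$ groups bounds the distance in property 3 by $2J^2Qk/n\le\varepsilon$.

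In the ideal model, given the multisets, types and strings are independent across pairs. The revealed values $\theta_i$ depend only on the types of settled pairs and on independent randomness. So the past carries information about an unsettled pair only through its own revealed prefix. The likelihood of a prefix given a type depends only on the counts of the prefix. The conditional law of the next symbol is therefore a function of its context and the multisets. This function is $\kappa^\ast$, defined arbitrarily at contexts of probability zero. □

To control the adversary we introduce the *cut model*. It is the planning game with kernel $\kappa^\ast$, with no escapes and no adversary. At a settled pair, outcome $o$ occurs with probability $u_i(o)$. With the remaining probability the episode is *cut*: it stops, and that step earns nothing. Let $F_r$ be the optimal value of the cut model, starting from the record at the beginning of round $r$.

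**Lemma 4.5.** *In round $r$, $W(\kappa^\ast)\ge F_r$.*

*Proof.* Fix an optimal adversary. It suffices to give a randomized response with expected payoff at least $F_r$. This response may use the adversary's distribution $q$, which is now a known function of the record and the action.

On seeing outcome $o$ at a settled pair, accept it with probability $u_i(o)/q(o)$. Otherwise treat the episode as cut, and stop. Each $o$ is then accepted with probability exactly $u_i(o)$. A rejected outcome changes no context and earns a nonnegative reward. The agent can thus follow an optimal strategy for the cut model. An escape only raises its payoff. □

The next lemma shows that cuts cost little. It also shows that reusing one environment in every round introduces no harmful bias.

**Lemma 4.6.** *In the ideal model, $\mathbb E F_r\ge \mathrm{OPT}^p_m(P)-4\varepsilon$ for every $r$.*

*Proof.* Let $\mathcal L$ be any learner with at most $m$ episodes. Consider the experiment that runs CPRL for $r-1$ rounds and then starts $\mathcal L$ from scratch, filtering its steps as follows.

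- After a step at an unsettled pair, continue with probability $e^{-3\gamma}$.
- After outcome $o$ at a settled pair, first cut the episode with probability $1-u_i(o)/\theta_i(o)$. If it is not cut and $o$ is $p$-rare, stop. If it is not cut and $o$ is not $p$-rare, continue with probability $e^{-3\gamma}\theta_i(o)/u_i(o)$.

These are valid probabilities by (3). Only episodes that pass all $\tau$ filters are shown to $\mathcal L$. The first $2m-1$ episodes of the round are used to obtain all but the last episode of $\mathcal L$, retrying failures and idling once done. The final episode of the round attempts the last episode of $\mathcal L$.

First consider the clean model. Given $\theta$, every outcome is a fresh draw, whatever happened in earlier rounds. A step passes its filter with probability $e^{-3\gamma}$, unless it is a $p$-rare outcome at a settled pair.

Compare this with the process in which every step passes with probability $e^{-3\gamma}$. There, episodes fail independently of their contents, each with probability $1-e^{-\varepsilon}\le\varepsilon$. The surviving episodes form an ordinary run of $\mathcal L$. By Markov's inequality, more than $m$ of the first $2m-1$ attempts fail with probability at most $2\varepsilon$. The final attempt fails with probability at most $\varepsilon$.

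The two processes can be coupled to show $\mathcal L$ the same episodes until a surviving episode contains a $p$-rare outcome. In that event the score used in $\mathrm{OPT}^p_m$ is zero. So the expected final reward of the experiment is at least the expectation of that score minus $3\varepsilon$. Passing to the ideal model loses at most $\varepsilon$ more.

In the ideal model, condition on everything seen before a step. Symbols follow $\kappa^\ast$, and at a settled pair outcome $o$ occurs uncut with probability $u_i(o)$. These are the transition laws of the cut model, and the remaining filters are voluntary stops. By backward induction, the conditional expected final reward is at most $F_r$. Taking the supremum over $\mathcal L$ proves the lemma. □

**Lemma 4.7.** *In the ideal model, with probability at least $1-\varepsilon$, the following holds in every round. For all strategies of the agent and the adversary, the expected payoffs of the planning game under $\hat\kappa$ and $\kappa^\ast$ differ by at most $\varepsilon$.*

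*Proof.* By property 1 of Lemma 4.4, the symbols in context $x$ are an initial segment of an i.i.d. sequence from $\kappa^\ast(\cdot\mid x)$. By the method of types, the empirical law of the first $j\le k$ terms has KL divergence above $\beta/j$ from $\kappa^\ast(\cdot\mid x)$ with probability at most $(k+1)^Qe^{-\beta}\le e^{-Q\ell}$. A union bound over $x$ and $j$ costs at most $Qke^{-Q\ell}\le\varepsilon$.

Write $\rho(\mu,\nu)=\sum_z\sqrt{\mu(z)\nu(z)}$. Since $1-\rho\le\mathrm{KL}/2$, outside the failure event we have

$$1-\rho\big(\hat\kappa(\cdot\mid x),\kappa^\ast(\cdot\mid x)\big)\le\frac{\beta}{n_x+1}.$$

This is trivial when $n_x=0$.

Fix both strategies. The two laws on the game tree differ only where symbols are drawn. By the escape rule, the right-hand sides above sum to at most $\beta\eta$ along every path. Induction from the leaves, using $(1-y)(1-y')\ge1-y-y'$, shows that the two laws have $\rho\ge1-\beta\eta$. Their total variation distance is therefore at most $\sqrt{2\beta\eta}=\varepsilon$. □

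*Proof of Theorem 4.1.* Work first in the ideal model. Given the record and $\kappa^\ast$, the outcome law at a settled pair dominates its summary, because $\theta_i\ge u_i$. So each round, up to an escape, is a play of the planning game with kernel $\kappa^\ast$ against some adversary. If the conclusion of Lemma 4.7 holds at the start of round $r$, the conditional expected payoff of CPRL is at least

$$W(\hat\kappa)-\varepsilon\ \ge\ W(\kappa^\ast)-2\varepsilon\ \ge\ F_r-2\varepsilon ,$$

where the last step is Lemma 4.5. By Lemmas 4.6 and 4.7, its expected payoff in every round is at least $\mathrm{OPT}^p_m(P)-7\varepsilon$.

A round that escapes multiplies $\prod_x(n_x+1)$ by at least $1+\eta$. This product never exceeds $(k+1)^Q\le e^{Q\ell}$. Hence at most $2Q\ell/\eta\le\varepsilon R$ rounds escape. The expected recorded reward in the last episode of a random round is thus at least $\mathrm{OPT}^p_m(P)-8\varepsilon$.

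Lemmas 4.3 and 4.4 transfer this bound to the actual run, with a loss of $3\varepsilon$. There, the value of a policy is at least its expected recorded reward. This proves the bound $\mathrm{OPT}^p_m(P)-11\varepsilon$ for Algorithm 1.

Algorithm 1 uses $2mR(B+1)$ episodes, or else the number given by (B) with $n<2J^2Qk/\varepsilon$. Both are bounded by the right side of (4) for some absolute constant $c$.

Finally consider the full learner, and enlarge $c$. If (4) holds, one of its runs uses some $p'\in[p/2,p]$ and $m'\ge m$. That run returns a policy of expected value at least $\mathrm{OPT}^p_m(P)-11\varepsilon/12$. There are $O(\log T)$ candidate policies, each evaluated $\Omega(T/\log T)$ times. By Hoeffding's inequality and (4), selecting among them loses at most $\varepsilon/12$ in expectation. □

## 5 Lower Bounds

We now construct two environments. The first shows that the number of episodes cannot be reduced, and the second shows that the running time cannot be made polynomial.

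**HiddenDoor** Let $K\ge4$ be a perfect square and let $p\in[1/K,1/2]$. Put $L=\lceil2\log_2K\rceil$ and $\tau=L+2$. An outcome has four bits: two *hint* bits, a *door* bit and a *lock* bit.

Let $\mathcal Z\subset[1/4,3/4]^2$ be a square grid of $K$ points with spacing $1/(2\sqrt K)$. For $z\in\mathcal Z$, the prior $P_z$ treats all pairs independently as follows.

- The pair has a uniform label in $\mathcal Z$, which gives the biases of its hint bits.
- Its lock bit is permanently open or permanently closed, each with probability $1/2$.
- Its door bit is $\mathrm{Bernoulli}(p)$ if its label is $z$, and is always zero otherwise.

The bits are independent given these parameters, so $P_z$ has floor $p/16$.

The layout contains a tree of depth $L$ with $L+7$ children per internal node. At the start, the agent either moves to a leaf of its choice or takes one of $5K$ door actions. A door action leads to a hub if its door bit is 1, and from the hub the agent may move to any non-root node. Each non-root node has one action, its *lock*, which moves to the parent if the lock bit is open. Reaching the root pays 1. All other transitions lead to a sink with no reward.

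**Theorem 5.1.** *In HiddenDoor, $\mathrm{OPT}_m(P_z)\ge0.9$ for all $z$, for some $m=O(K\log^2K)$. Every learner with $T\le K/(20\tau p)$ episodes has expected score at most $0.1$ under some $P_z$.*

Thus $\Omega(m/(p\log^3m))$ episodes are needed. At $p=1/K$ this is $\Omega(m^2/\log^5m)$.

*Proof.* Suppose first that $z$ is known. Some door action has label $z$, except with probability at most $e^{-5}$. Let $\lambda$ be a large constant times $\ln K$. Sample each door action repeatedly. Discard it after $j$ samples if a hint frequency differs from the corresponding coordinate of $z$ by more than $\sqrt{\lambda/j}$. Accept it if it survives more than $16K\lambda$ samples.

With probability at least $0.99$, all these frequencies stay within $\sqrt{\lambda/j}$ of their means. Then label $z$ is accepted, and a label $r$ grid steps away in the maximum norm is discarded within $17K\lambda/r^2$ samples. At most $8r$ labels are $r$ steps away. Averaged over labels, the cost of one door action is at most

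$$\frac1K\Big(17K\lambda+\sum_{r\le\sqrt K}8r\cdot\frac{17K\lambda}{r^2}\Big)=O(\log^2K).$$

With a working door, the agent can inspect any lock in $1/p$ expected episodes. It descends from the root, at each level inspecting children until it finds an open one. This takes at most $2L/p\le2LK$ expected episodes, and fails with probability at most $L2^{-L-7}$. The agent then enters at the leaf it has found and earns 1. Markov's inequality gives the first claim.

For the second claim, draw $z$ uniformly. Couple the environment with a doorless one, in which every door bit is zero. The doorless run is independent of $z$, so the two runs differ with probability at most $T\tau p/K\le1/20$.

In the doorless run the hub is unreachable. After each episode that enters at a leaf, reveal the locks on the path from that leaf up to the first closed lock. Until an entirely open path has been chosen, every revealed lock is closed or lies below a closed one. A newly chosen path can then be entirely open only if all its $L$ locks are unrevealed, in which case it is open with probability $2^{-L}$. So the agent ever earns a reward with probability at most $T2^{-L}\le1/20$. Averaging over $z$ finishes the proof. □

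**EdgeSearch** The randomized Exponential Time Hypothesis (ETH) states that 3-SAT has no bounded-error algorithm that is subexponential in the number of variables. By the reduction of Manurangsi [2017], it implies the following for some constant $c_2$. Given a graph on $v$ vertices and an integer $h$, no randomized polynomial-time algorithm distinguishes between these cases:

- **Yes:** the graph contains an $h$-clique.
- **No:** every $h$ vertices span at most $\binom h2/\Gamma$ edges, where $\Gamma=v^{1/(\log\log v)^{c_2}}$.

Let $g=\lfloor\Gamma^{1/20}\rfloor$, which grows faster than $\log v$. We may assume $h\ge g^{10}$, since otherwise a No instance has no edges.

Keep each edge independently with probability $g^8/h$. An outcome consists of a fair three-sided die, a *vertex bit* and an *edge bit*. At each pair the two bits are permanent. Under the prior they equal 1 independently, with probabilities $g^{-4}$ and $100/h$ respectively.

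At the start, the agent selects a kept edge $e=\{x,y\}$, and the die sends it to state $x$, $y$ or $e$. There one designated action pays its vertex bit (at $x$ or $y$) or its edge bit (at $e$). All other actions pay nothing. Call a vertex or edge *good* if the bit that it pays is 1.

**Theorem 5.2.** *Assume randomized ETH. There is a constant $c_3$ such that no learner running in time polynomial in $n$ and $m$ always attains expected score $\mathrm{OPT}_m(P)-0.1$ within $m\,n^{1/(\log\log n)^{c_3}}$ episodes. This holds even if $N=12$, $\tau=2$, and $P$ is an i.i.d. prior with floor $1/3$ that is given to the learner.*

*Proof.* All limits are as $v\to\infty$. In a Yes instance, with probability $1-o(1)$, the clique has $(1+o(1))h/g^4$ good vertices, and these span at least $h/4$ kept edges. Among $\lceil h/4\rceil$ such edges, one is good except with probability at most $e^{-25}$. Reading the bit of a kept edge, or of one of its endpoints, takes three expected episodes. So for some $m=O(h)$, the mean of $\mathrm{OPT}_m$ over the kept edges is at least $0.99$.

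In a No instance, consider any learner with at most $g^2h$ episodes. Each episode reads at most one bit that affects rewards. The learner finds at most $h/g^2$ good vertices in expectation, and hence at most $h/g$ with probability $1-o(1)$.

A fixed set of at most $h/g$ vertices spans at most $h/g^{12}$ kept edges in expectation. A binomial variable exceeds $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. By a union bound, with probability $1-o(1)$ every such set spans at most $2(h/g)\log_2v=o(h)$ kept edges.

Call an edge *perfect* if it and both its endpoints are good. Let the learner also read the bit of its final edge for free. When an edge bit is first read, the conditional probability that the edge is perfect is $100/h$ if both endpoints are already known to be good. Outside the failure events above, this case arises $o(h)$ times. In all other cases the probability is at most $100/(hg^4)$, and there are at most $g^2h+1$ reads. So the final edge is perfect with probability $o(1)$. Any other edge has value at most $2/3$, and the expected score is at most $2/3+o(1)$.

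Since $v\le n=O(v^4)$, the choice $c_3=c_2+1$ makes the allowed number of episodes at most $g^2h$ for large $v$. Simulating the supposed learner a constant number of times would then distinguish Yes instances from No instances. □

## 6 Discussion

Our bounds show where the value of an exchangeable prior lies. Fix the horizon, the accuracy, and the numbers of outcomes and groups. If outcome probabilities have a constant floor, then even exact knowledge of the clusters and their frequencies saves only a polylogarithmic factor. HiddenDoor shows how the saving can become polynomial. The prior tells the agent which common outcomes predict a rare one, and the rare one gives access to information that is otherwise costly.

The results have limits. The guarantee allows extra episodes and an additive error, so it is not a bound on the ratio of regrets. The overhead in (4) is exponential in $N$, and we do not know whether it must be. We also do not know the fewest outcomes for which the factor $1/p$ is necessary. Priors that favor nearby states, such as the tree prior of TCRL-Theoretic, are generally not exchangeable and are not covered.

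## 7 Conclusion

For a fixed number of outcomes, a single agent can match $m$ episodes of Bayes-optimal learning under every exchangeable prior, up to $\varepsilon$, in $\tilde O(m\min\{1/p,m\})$ episodes. This holds on every layout and within one task. With 16 outcomes and logarithmic horizon the rate is optimal up to logarithms, and under randomized ETH it cannot be attained in polynomial time. It remains open which layouts admit efficient competitive learners, and whether similar guarantees hold for unknown spatially correlated priors.

## References

[Asadi *et al.*, 2019] M. Asadi, M. S. Talebi, H. Bourel, and O.-A. Maillard. Model-based reinforcement learning exploiting state-action equivalence. In *ACML*, 2019.

[Asmuth *et al.*, 2009] J. Asmuth, L. Li, M. Littman, A. Nouri, and D. Wingate. A Bayesian sampling approach to exploration in reinforcement learning. In *UAI*, 2009.

[Brafman and Tennenholtz, 2002] R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 3, 2002.

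[Carpentier and Valko, 2015] A. Carpentier and M. Valko. Simple regret for infinitely many armed bandits. In *ICML*, 2015.

[Diaconis and Freedman, 1980] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8(4), 1980.

[Duff, 2002] M. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst, 2002.

[Goo and Hong, 2026] T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

[Iyengar, 2005] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

[Katz-Samuels and Jamieson, 2020] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. In *AISTATS*, 2020.

[Kolter and Ng, 2009] J. Z. Kolter and A. Ng. Near-Bayesian exploration in polynomial time. In *ICML*, 2009.

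[Kveton *et al.*, 2021] B. Kveton et al. Meta-Thompson sampling. In *ICML*, 2021.

[Leffler *et al.*, 2007] B. Leffler, M. Littman, and T. Edmunds. Efficient reinforcement learning with relocatable action models. In *AAAI*, 2007.

[Mandel *et al.*, 2016] T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Efficient Bayesian clustering for reinforcement learning. In *IJCAI*, 2016.

[Manurangsi, 2017] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*, 2017.

[Nilim and El Ghaoui, 2005] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5), 2005.

[Osband *et al.*, 2013] I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. In *NIPS*, 2013.

[Rimon *et al.*, 2022] Z. Rimon, A. Tamar, and G. Adler. Meta reinforcement learning with finite training tasks: A density estimation approach. In *NeurIPS*, 2022.

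[Robbins, 1951] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In *Second Berkeley Symposium*, 1951.

[Robbins, 1956] H. Robbins. An empirical Bayes approach to statistics. In *Third Berkeley Symposium*, 1956.

[Sellke and Valiant, 2026] M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

[Simchowitz *et al.*, 2021] M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. In *NeurIPS*, 2021.

[Valiant and Valiant, 2016] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. In *STOC*, 2016.

[Zhang *et al.*, 2024] Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. In *COLT*, 2024. arXiv:2307.13586.
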